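# How Many Fourier Samples Does 1-Norm Minimization Need? The Optimal Order for Sparsity up to $e^{\sqrt{\log n}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian dictionaries allow $\ell_1$-minimization to recover every $s$-sparse signal of length $n$ from $O(s\log n)$ measurements. For random rows of the discrete Fourier transform, the known guarantees multiply this number by further logarithmic factors, and for the Walsh transform an extra factor is necessary. In this paper, we show that for every length $n$,
$$m\ge Cs(\log n+\log^2 s)$$
uniformly random Fourier samples suffice, with high probability, to recover all $s$-sparse signals simultaneously and stably. When $s\le e^{\sqrt{\log n}}$, this is $O(s\log n)$. Consequently, for $C\log n\le m\le e^{\sqrt{\log n}}$, a random partial Fourier matrix with $m$ rows has maximal recoverable sparsity level of order $m/\log n$, which is the best order possible for any dictionary. The proof rests on a structure theorem for supports with many additive quadruples. It extends to all finite abelian groups, with $\log n$ increased by the logarithm of the number of subgroups. We prove a lower restricted eigenvalue bound, not the two-sided restricted isometry property, and we do not claim optimality for larger $s$.

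## I. Introduction

The recovery of a sparse signal from a few of its Fourier coefficients is one of the founding problems of compressed sensing [1], [2]. Let $\mathcal F_\Omega$ consist of the rows of the $n\times n$ Discrete Fourier Transform (DFT) indexed by $\Omega$. An unknown signal $\bar x$ is estimated by solving
$$\min \|x\|_1\quad\text{subject to}\quad \mathcal F_\Omega x=\mathcal F_\Omega\bar x. \tag{1}$$

Kaba, Zhao, Vidal, Robinson and Mallada [3] studied the collection of all supports on which $\ell_1$-minimization never fails, called the *Maximum Abstract Simplicial Complex* (MASC) of the dictionary. For real signals of prime length, they described the MASC of $\mathcal F_\Omega$ by inequalities between minors. They also examined the *Maximal Recoverable Sparsity Level* (MRSL), which is the largest $s$ such that the MASC contains every set of size $s$. For low-pass $\Omega$, they found it to be very small.

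Random frequencies do much better, but their performance has been known only up to logarithmic factors. A fixed signal is recovered from $O(s\log n)$ samples [1]. For all signals simultaneously, the bounds in [2], [4], [5] were improved by Haviv and Regev [6] to $O(s\log^2 s\log n)$. Burstein, Iosevich and Krause [7] recently gave a recovery condition for suitably selected samples that contains a product of two logarithms. It reaches sparsity of order $n/(\log n\log\log n)$ when $m$ is proportional to $n$, and in that regime it is stronger than ours.

These results apply to all bounded orthonormal systems, and this generality has a price. Błasiok et al. [8] showed that random rows of the Walsh matrix annihilate an $s$-sparse vector unless there are $\Omega(s\log s\log(n/s))$ of them, provided $\min\{s,n/s\}$ exceeds a fixed power of $\log n$. In that range, a proof that $O(s\log n)$ random DFT rows suffice must therefore distinguish $\mathbb Z_n$ from $\mathbb Z_2^d$.

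This leads to our question: *Can the MRSL of a partial DFT matrix be as large as that of the best dictionary of the same size?* Our contributions are the following.

1. We show that a support of extremal additive energy $|A|^3/K$ has a constant fraction of its points in a set of polynomial size. This set is specified by one subgroup and $O(K\log n)$ further bits (§ III).
2. We use this result to give the Fourier transform of every approximately sparse vector an *envelope* with bounded $L_2$-norm and a short description (§ IV).
3. We prove that $Cs(\log n+\log^2s)$ random DFT rows give uniform and stable $\ell_1$-recovery, for every $n$ and for complex signals (§ V).
4. We answer the question affirmatively, up to a constant factor, when $C\log n\le m\le e^{\sqrt{\log n}}$ (§ V-B).

The first contribution is related to work of Shkredov and Yekhanin [9] and Schoen and Shkredov [10], who find low-dimensional subsets in sets of large energy. Their dimension bounds contain a factor $\log|A|$, which we must avoid. Passing to an extremal subset is in the spirit of Shkredov's connected sets [11], and random sampling was used to detect additive structure by Bateman and Katz [12]. We also use the known principle that mistake bounds for multiplicative updates [13] yield covering bounds [14]. A hierarchical form of online compression is likewise the method of [7].

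## II. Preliminaries

### A. Notation

Throughout, $G$ is a finite abelian group of order $n\ge2$, and $\nu$ is its number of subgroups. The DFT corresponds to $G=\mathbb Z_n$, for which $\nu\le n$. The character group $\widehat G$ carries the uniform probability measure, denoted by $\operatorname{vol}$. For $x\in\mathbb C^G$, we set
$$\hat x(\omega):=\sum_{g\in G}x_g\overline{\omega(g)}.$$
Norms of functions on $\widehat G$ are taken with respect to $\operatorname{vol}$, so that $\|\hat x\|_2=\|x\|_2$. For a list $\Omega=(\omega_1,\dots,\omega_m)$, we write $\mathcal F_\Omega x:=(\hat x(\omega_i))_{i\le m}$.

Given $s\ge2$, we define
$$\Sigma_s:=\{x\in\mathbb C^G:\|x\|_2=1,\ \|x\|_1\le\sqrt s\},$$
$$\sigma:=10^4s,\qquad J:=\lfloor\log_4\sigma\rfloor,\qquad \kappa:=\log(n\nu)+\log^2s.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

A *coset progression of dimension $d$* is a set of the form
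$$H+\{l_1g_1+\dots+l_dg_d: l_i\in\mathbb Z,\ |l_i|\le N_i\},$$
where $H$ is a subgroup. Such a set is symmetric and contains $0$. We may always take the $N_i$ to be integers not exceeding $n$.

### B. Sparse Recovery Via $\ell_1$-Minimization

A matrix satisfies the *Nullspace Property* (NUP) of order $s$ if $\|\eta_S\|_1<\frac12\|\eta\|_1$ for every nonzero $\eta$ in its nullspace and every $|S|\le s$. This is equivalent to the exact recovery of all $s$-sparse signals [15, Thm. 4.5]. As in [3], the MRSL $s_{\max}(\Phi)$ of a dictionary $\Phi$ refers to real signals. It obeys the following restriction.

**(F1)** [15, Thm. 10.11] If a real $m\times n$ matrix recovers every $2t$-sparse vector by $\ell_1$-minimization, then $m\ge t\log(n/4t)/\log 9$.

### C. Tools from Combinatorics

The *additive energy* $\operatorname{En}(A)$ of $A\subseteq G$ is the number of quadruples $(a_1,a_2,a_3,a_4)\in A^4$ with $a_1+a_2=a_3+a_4$. In the next three facts, $A$ is nonempty and $K\ge1$.

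**(F2)** (Balog–Szemerédi–Gowers; see [16].) If $\operatorname{En}(A)\ge|A|^3/K$, then some $A_1\subseteq A$ satisfies $|A_1|\ge|A|/K_1$ and $|A_1+A_1|\le K_1|A_1|$, where $K_1=(2K)^C$.

**(F3)** (Plünnecke–Ruzsa; see [16].) If $|A+A|\le K|A|$, then $|3A-2A|\le K^5|A|$.

**(F4)** (Sanders [17, Thm. 1.1], with weakened exponents.) If $|A+A|\le K|A|$, then $2A-2A$ contains a coset progression of dimension at most $C\log^7(eK)$ and size at least $\exp(-C\log^7(eK))|A|$.

**(F5)** ($\varepsilon$-nets [18].) Consider a real vector space of functions on $\widehat G$ of dimension $v$, and let $0<\varepsilon<1$. There is a set of at most $Cv\varepsilon^{-2}$ points that meets every set $\{\phi>0\}$ of measure greater than $\varepsilon$, where $\phi$ ranges over the space. This is because these sets form a family of VC dimension at most $v$.

## III. Supports with Large Additive Energy

In this section we show that supports with large energy have short approximate descriptions. We first find small clusters of points, then enlarge them by random sampling, and finally cover a constant fraction of the support by few clusters.

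### A. Critical Sets

**Definition 1 (Critical set).** For nonempty $A\subseteq G$, let
$$L(A):=\operatorname{En}(A)/|A|^2,\qquad K(A):=|A|/L(A).$$
Both numbers lie in $[1,|A|]$. We call $A$ *critical* if $L(B)\le L(A)$ for all nonempty $B\subseteq A$.

**Example 1.** A disjoint union $A$ of $k$ translates of an arithmetic progression has $K(A)\le Ck$, and it is specified by $O(k\log n)$ bits. A subgroup is critical and has $K=1$. The group $\mathbb Z_2^d$ has too many subgroups for all of them to be specified by $O(\log n)$ bits, which explains the role of $\nu$ below.

For the rest of this section, $A$ is critical, $|A|\le\sigma$, $L:=L(A)$ and $K:=K(A)$. For $B\subseteq A$, the number of additive quadruples of $A$ with an entry in $B$ is
$$\operatorname{En}(A)-\operatorname{En}(A\setminus B)\ge L|B|\,(2|A|-|B|). \tag{2}$$

**Lemma 1.** *Let $\lambda:=\min\{\log\sigma,\log^8(eK)\}$. There is a coset progression $\Delta_0$ of dimension at most $C\lambda$ and size at most $\sigma^8$ such that at least $|A|/16$ points $a\in A$ satisfy*
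$$|A\cap(a+\Delta_0)|\ge e^{-C\lambda}|A|. \tag{3}$$

*Proof.* If $\lambda=\log\sigma$, take $\Delta_0=\{0\}$. Otherwise, take $A_1$ from (F2) and a coset progression $\Pi\subseteq2A_1-2A_1$ from (F4). By (F3), $|A_1-\Pi|\le K_1^5|A_1|$. By averaging, some translate of $\Pi$ therefore contains at least
$$|\Pi|/K_1^5\ge\exp(-C\log^7(eK))|A|$$
points of $A$.

We claim that if $B\subseteq A$ and $0<|B|<|A|/8$, then at most $14K$ translates of $B$ or $-B$ cover at least $2|B|$ points of $A$. Suppose that the points covered so far form a set $B^*\supseteq B$ with $|B^*|<2|B|$. By criticality, at most $4L|B|^2$ quadruples lie entirely in $B^*$. By (2), at least
$$L|B|(2|A|-5|B|)\ge L|A||B|$$
quadruples have one entry in $B$ and another outside $B^*$.

There are $12$ choices for the positions of these two entries, and at most $|A|^2$ choices for the remaining entries. Once these choices are fixed, the entry outside $B^*$ equals a constant plus or minus the entry in $B$. Hence some translate of $B$ or $-B$ contains at least $|B|/(12K)$ points of $A\setminus B^*$. Starting from $B^*=B$ and repeating this at most $\lceil12K\rceil$ times proves the claim.

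We now apply the claim at most $C\log^7(eK)$ times. Since $\Pi=-\Pi$, at least $|A|/8$ points of $A$ are covered by $N\le\exp(C\log^8(eK))$ translates of $\Pi$. The translates containing fewer than $|A|/(16N)$ points of $A$ account for at most $|A|/16$ points. If $a$ belongs to one of the other translates, then that translate is contained in $a+\Pi+\Pi$. Thus $\Delta_0:=\Pi+\Pi$ satisfies (3). It has the same dimension as $\Pi$, and it is contained in $4A-4A$, so $|\Delta_0|\le\sigma^8$. ∎

### B. Enlarging Clusters by Sampling

The next lemma enlarges a set at a cost of only $O(K^{3/4})$ new group elements. The saving arises because a sample provides quadratically many pairs.

**Lemma 2.** *Assume $L\ge10^8$ and let $\mu:=10^6\sqrt K$. There is a random symmetric set $Y\subseteq G$, with $0\in Y$ and $|Y|\le CK^{3/4}$, such that for every fixed nonempty $B\subseteq A$,*
$$\big|A\cap\big((B\cup-B)+Y+Y\big)\big|\ge\min\{\sqrt\mu\,|B|,\ 10^{-4}L\} \tag{4}$$
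*with probability at least $3/4$.*

*Proof.* Let $h:=\lfloor L|A|/24\rfloor\ge L|A|/48$. By (2) and the symmetry among the four positions of a quadruple, each $b\in A$ admits at least $L|A|/4$ triples $(u,v,w)\in A^3$ with $b+u=v+w$. Keep exactly $6h$ of them.

Call a value *heavy* in a coordinate if it occurs there in more than $6\sqrt h$ of the kept triples. Each coordinate has at most $\sqrt h$ heavy values. Since two coordinates determine the third, at most $3h$ triples have two heavy coordinates. Consequently, there is a pair of coordinates in which at least $h$ triples have no heavy value.

Projecting $h$ such triples onto this pair gives a bipartite graph $\Gamma_b\subseteq A\times A$ with $h$ edges and maximum degree at most $6\sqrt h$. Each edge $(y,y')$ has a *target* in $A$, namely the remaining coordinate. The target is $b+y-y'$ or $y+y'-b$, and the formula that applies depends only on $b$.

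Set $q:=\sqrt{\mu/h}$. Since $L\ge10^8$, $|A|\ge K$ and $h\le|A|^2$, we have
$$q\le1,\qquad 10^3\le q|A|\le\sqrt{48\mu K},\qquad q^2|A|\le48\mu/L.$$
Form two independent subsets $Z,Z'\subseteq A$ by keeping each point independently with probability $q$. If both have size at most $2q|A|$, let $Y:=\{0\}\cup\pm Z\cup\pm Z'$. Otherwise, let $Y:=\{0\}$. By Chebyshev's inequality, the second case has probability at most $0.002$.

The number of edges of $\Gamma_b$ in $Z\times Z'$ has mean $\mu$ and variance at most
$$q^2h+12q^3h^{3/2}\le13\mu^{3/2}.$$
Let $N$ be the sum of these numbers over $b\in B$. Its variance is at most $13\mu^{3/2}|B|^2$, so
$$\Pr(N<\mu|B|/2)\le52/\sqrt\mu\le0.052.$$

Next, let $N_z$ count the triples $(b,y,y')$ that contribute to $N$ and have target $z$. Consider all possible triples with $b\in B$ and a given target. There are at most $|A||B|$ of them. At most $|B|$ have a given $y$, at most $|B|$ have a given $y'$, and at most two have a given pair $(y,y')$. Therefore,
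$$\mathbb E\sum_zN_z^2\le\mu|B|\big(2+2q|B|+q^2|A||B|\big)\le\mu|B|\big(2+144\mu|B|/L\big).$$
By Markov's inequality, the sum exceeds eight times this bound with probability at most $1/8$.

The three exceptional events have total probability less than $1/4$. Outside them, the Cauchy–Schwarz inequality shows that the number of distinct targets is at least
$$\frac{N^2}{\sum_zN_z^2}\ge\frac{\mu|B|}{64(1+72\mu|B|/L)}\ge\min\Big\{\frac{\mu|B|}{128},\frac{L}{9216}\Big\}.$$
All these targets belong to the set in (4), which completes the proof. ∎

### C. Containers

We can now prove the structural result of this paper.

**Theorem 1.** *There are families $\mathcal W_1,\mathcal W_2,\dots$ of subsets of $G$, depending only on $G$ and $s$, with the following properties.*

*(i) $|\mathcal W_D|\le(n\nu)^{CD}$, and every member of $\mathcal W_D$ has size at most $\sigma^C$.*

*(ii) Every critical set $A$ with $|A|\le\sigma$ satisfies $|A\cap W|\ge c|A|$ for some $W\in\mathcal W_{\lceil K(A)\rceil}$.*

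We call the members of $\mathcal W_D$ *containers of order $D$*.

*Proof.* For a large absolute constant $C_0$, let $\mathcal W_D$ consist of the sets of size at most $\sigma^{C_0}$ that have the form
$$X+\Delta_0+\sum_{t=1}^R(Y_t+Y_t).$$
Here $R\ge0$, the sets $X,Y_t$ are nonempty, $\Delta_0$ is a coset progression of dimension $d$, and $|X|+d+\sum_t|Y_t|\le C_0D$. Such a set is specified by a subgroup, a list of at most $C_0D$ group elements with separators, and $d$ integers between $0$ and $n$. This proves part (i).

We turn to part (ii). If $L<10^8$, then $|A|\le10^8K$, and we take $W=X=A$. Otherwise, take $\Delta_0$ from Lem. 1 and independent copies $Y_1,Y_2,\dots$ of the set in Lem. 2. Define
$$\Delta_t:=\Delta_{t-1}+Y_t+Y_t,\qquad B_t(a):=A\cap(\{a,-a\}+\Delta_t).$$
The sets $\Delta_t$ are symmetric and increasing. Let $R:=2\lceil C\lambda/\log\sqrt\mu\,\rceil$, with the constant $C$ from (3).

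Fix a point $a$ satisfying (3). Conditionally on the earlier rounds, Lem. 2 shows that round $t$ achieves
$$|B_t(a)|\ge\min\{\sqrt\mu\,|B_{t-1}(a)|,\ 10^{-4}L\}$$
with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this happens in at least $R/2$ of the first $R$ rounds. In that case, (3) and the choice of $R$ give $|B_R(a)|\ge10^{-4}L$. Hence we can fix $Y_1,\dots,Y_R$ so that this bound holds for at least $|A|/32$ points $a$.

Now draw $\lceil K\rceil$ independent uniform points of $A$, and let $X$ consist of these points and their negatives. Since $L=|A|/K$, each of the large sets $B_R(a)$ contains a drawn point with probability at least $1-\exp(-10^{-4})$. When it does, the symmetry of $\Delta_R$ gives $a\in X+\Delta_R$. Thus, for some choice of $X$, the set $W:=X+\Delta_R$ contains at least $c|A|$ points of $A$.

It remains to check that $W\in\mathcal W_{\lceil K\rceil}$. Since $R\le C\lambda\le C\log^8(eK)$, we have
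$$|X|+d+\sum_t|Y_t|\le2\lceil K\rceil+CK^{3/4}\log^8(eK)\le CK.$$
Moreover, $\log|Y_t|\le C\log\mu$ and $R\log\mu\le C(\lambda+\log\mu)\le C\log\sigma$. It follows that $|W|\le|X|\,|\Delta_0|\prod_t|Y_t|^2\le\sigma^C$. ∎

## IV. Envelopes for Fourier Transforms of Sparse Signals

The Fourier transform of a vector in $\Sigma_s$ can be concentrated on a set of measure about $1/s$. In this section we locate its large values using few bits, with higher values receiving shorter descriptions.

### A. Decomposition of a Signal

**Lemma 3.** *Let $x\in\Sigma_s$. There are restrictions $x^0,\dots,x^J$ of $x$ to pairwise disjoint sets, and integers $D_j\ge0$, such that:*

*(i) $\|x-\sum_jx^j\|_2\le1/10$.*

*(ii) $\|\widehat{x^j}\|_4\le C2^{j/2}\|x^j\|_2$.*

*(iii) $x^j$ is supported on a union $W_j$ of containers of total order $D_j$, where $|W_j|\le\sigma^C$ and $\sum_j4^jD_j\le Cs$.*

*Proof.* Let $\theta:=\sigma^{-1/2}$. The entries of modulus at most $\theta$ have total squared modulus at most $\theta\sqrt s=1/100$, and we discard them. Partition the remaining indices into the classes
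$$S_a:=\{g:2^a\theta<|x_g|\le2^{a+1}\theta\},\qquad a\ge0,$$
and note that $|S_a|\le4^{-a}\sigma$.

We exhaust each $S_a$ as follows. Among the nonempty subsets of what remains, choose one, say $A$, that maximizes $L(A)$. It is critical, so Thm. 1 provides a container $W$ of order $D=\lceil K(A)\rceil$. Remove the piece $P:=A\cap W$ and assign it the level $j$ determined by
$$4^j\le2^aL(A)<4^{j+1}.$$
Then $0\le j\le J$ and $4^jD\le2^{a+1}|A|\le C2^a|P|$.

Let $x^j$ be the restriction of $x$ to all pieces of level $j$, and let $W_j$ be the union of their containers. Part (i) is immediate. Summing over the pieces gives
$$\sum_j4^jD_j\le C\sum_a2^a|S_a|\le Cs.$$
In particular, there are at most $Cs$ containers, and part (iii) follows.

For part (ii), let $S_{a,j}$ be the union of the pieces of level $j$ in $S_a$, and let $x^{a,j}$ be the restriction of $x$ to it. The whole of $S_{a,j}$ was still available when its first piece was removed. By maximality, $\operatorname{En}(S_{a,j})\le4^{j+1}2^{-a}|S_{a,j}|^2$. Expanding the fourth moment, we find
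$$\|\widehat{x^{a,j}}\|_4^4\le\|x^{a,j}\|_\infty^4\operatorname{En}(S_{a,j})\le64\cdot4^j2^{-a}\|x^{a,j}\|_2^4.$$
We take fourth roots, sum over $a$, and apply the Cauchy–Schwarz inequality. ∎

### B. Describing a Vector by Corrections

A *correction* in $\mathbb C^N$ is a triple $(a,\tau,\zeta)$ with $a\in\mathbb C^N$, $\|a\|_\infty\le1$, $\tau>0$ and $\zeta\in\{\pm1,\pm i\}$. We write $a\cdot z:=\sum_ka_kz_k$. Given a target $z$ and a current estimate $\tilde z$, the correction is *valid* if
$$\operatorname{Re}\big(\zeta\,a\cdot(z-\tilde z)\big)\ge\tau/\sqrt2.$$
Whenever $|a\cdot(z-\tilde z)|>\tau$, some choice of $\zeta$ is valid. The following is a standard mistake bound in the style of [13], [14].

**Lemma 4.** *There is a rule, depending only on $N$ and $s$, that assigns an estimate to every finite list of corrections and has the following property. If $\|z\|_1\le\sqrt s$ and each correction is valid for $z$ when it is made, then*
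$$\sum\tau^2\le8s\log(4N).$$

*Proof.* To a probability distribution $p$ on $\{1,\dots,N\}\times\{\pm1,\pm i\}$, associate the vector $\sqrt{2s}\sum_{k,u}p(k,u)\,u\,e_k$. The target is associated with some distribution $p^*$. Indeed, its real and imaginary parts have total $\ell_1$-norm at most $\sqrt{2s}$, and unused mass can be split equally between $(1,1)$ and $(1,-1)$.

Start from the uniform distribution, and always use the associated vector as the estimate. Given a correction, put $\phi(k,u):=\operatorname{Re}(\zeta ua_k)\in[-1,1]$ and $\beta:=\tau/(2\sqrt s)$. Replace $p$ by the distribution proportional to $pe^{\beta\phi}$.

Validity means that $\mathbb E_{p^*}\phi-\mathbb E_p\phi\ge\beta$. By Hoeffding's lemma, the relative entropy of $p^*$ with respect to $p$ decreases by
$$\beta\,\mathbb E_{p^*}\phi-\log\mathbb E_pe^{\beta\phi}\ge\beta^2/2=\tau^2/(8s).$$
This relative entropy is nonnegative and is initially at most $\log(4N)$. ∎

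### C. Construction of the Envelope

**Theorem 2.** *There are an absolute constant $M$ and families $\mathcal V_{k,\ell}$, for $0\le k\le J$ and integers $\ell\ge0$, with $|\mathcal V_{k,\ell}|\le2^\ell$. The families depend only on $G$ and $s$, and they have the following property. To each $x\in\Sigma_s$ one can assign sets $V_0=\widehat G$ and $V_1,\dots,V_J\subseteq\widehat G$, and integers $\ell_0,\dots,\ell_J$, such that:*

*(i) $(V_k,\dots,V_J)\in\mathcal V_{k,\ell_k}$ for every $k$, and $\sum_k4^k\ell_k\le Cs\kappa$.*

*(ii) $\sum_k4^k\operatorname{vol}(V_k)\le C$.*

*(iii) With $U_k:=M2^{k+1}$, the envelope $U(\omega):=\max\{U_k:\omega\in V_k\}$ satisfies*
$$\big\|\min\{|\hat x|,U\}\big\|_2\ge4/5.$$

*Proof.* Let $M\ge8$ be a constant to be chosen, and put $\varepsilon:=M^{-4}/\sigma$. If $v$ is supported on $W\subseteq G$, then $|\hat v|^2-1$ lies in a real vector space of dimension at most $|W|^2+1$ that depends only on $W$. By (F5) and scaling, we can fix for each $W$ a set $\Xi(W)\subseteq\widehat G$, of size at most $C(|W|^2+1)\varepsilon^{-2}$, such that for all such $v$ and all $\tau>0$,
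$$|\hat v|\le\tau\ \text{ on }\Xi(W)\quad\Longrightarrow\quad\operatorname{vol}\{|\hat v|>\tau\}\le\varepsilon. \tag{5}$$

Apply Lem. 3 and write $F_k:=\sum_{j\ge k}\widehat{x^j}$. We approximate $F_J,\dots,F_1$ in this order, using a single run of the rule in Lem. 4.

Fix an ordering of $G$, and let $w_{j,r}$ be the $r$th element of $W_j$. The target $z$ has coordinates $(j,r)$, where $1\le j\le J$ and $1\le r\le\sigma^C$. Its entries are the values of $x^j$ at $w_{j,r}$, padded with zeros, so that $\|z\|_1\le\sqrt s$. Let $a^k(\omega)$ have the entry $\overline{\omega(w_{j,r})}$ when $j\ge k$ and $r\le|W_j|$, and zero otherwise. Then $a^k(\omega)\cdot z=F_k(\omega)$.

At level $k$, we make a valid correction $(a^k(\omega),2^k,\zeta)$ as long as some $\omega\in\Xi(W_k\cup\dots\cup W_J)$ satisfies $|a^k(\omega)\cdot(z-\tilde z)|>2^k$. By Lem. 4 this process terminates, and the numbers $t_k$ of corrections satisfy
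$$\sum_k4^kt_k\le Cs\log s.$$
Let $g_k(\omega):=a^k(\omega)\cdot\tilde z$ at the end of level $k$. The difference $F_k-g_k$ is the Fourier transform of a vector supported on $W_k\cup\dots\cup W_J$. Hence (5) gives
$$\operatorname{vol}\{|F_k-g_k|>2^k\}\le\varepsilon. \tag{6}$$
We define $V_k:=\{|g_k|>M2^k/2\}$ for $k\ge1$.

To prove part (i), we record each level $k\ge1$ by a self-delimiting binary word. The word first lists the containers forming $W_k$, giving the order of each in unary and then its index in the corresponding family. It next lists the corrections, each by $\zeta$ and an index in $\Xi(W_k\cup\dots\cup W_J)$. Its length is at most
$$C\big(1+D_k\log(n\nu)+t_k\log s\big).$$
Level $0$ receives the empty word. The words of levels $J,\dots,k$ determine $g_J,\dots,g_k$ for $k\ge1$, because the corrections made so far involve no container of a lower level. They therefore determine $(V_k,\dots,V_J)$.

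Let $\ell_k$ be the total length of these words. Let $\mathcal V_{k,\ell}$ consist of the tuples obtained from some $x$ with $\ell_k=\ell$, so that $|\mathcal V_{k,\ell}|\le2^\ell$. Since $\sum_{k\le j}4^k\le\frac434^j$, we get
$$\sum_k4^k\ell_k\le C\sum_{j\ge1}4^j\big(1+D_j\log(n\nu)+t_j\log s\big)\le Cs\kappa.$$

For parts (ii) and (iii), define $Z_k:=\{|g_k-F_0|>M2^k/4\}$ for $k\ge1$. Lem. 3(ii) and Young's convolution inequality give
$$\sum_k4^{-k}\|F_0-F_k\|_4^4\le C\sum_k\Big(\sum_{j<k}2^{(j-k)/2}\|x^j\|_2\Big)^4\le C\sum_j\|x^j\|_2^4\le C.$$
On $Z_k$, either $|F_k-g_k|>2^k$ or $|F_0-F_k|>M2^k/8$. Thus, by (6) and Markov's inequality,
$$\sum_{k\ge1}4^k\operatorname{vol}(Z_k)\le CM^{-4}, \tag{7}$$
where $C$ does not depend on $M$.

On $V_k\setminus Z_k$ we have $|F_0|>M2^k/4$. The sum of $4^k$ over all $k$ satisfying this inequality is at most $C|F_0|^2$. Since $\|F_0\|_2\le1$, part (ii) follows from (7).

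Finally, $|F_0|\le\sqrt s\le U_J$ everywhere. If $U_{k-1}<|F_0(\omega)|\le U_k$ and $\omega\notin Z_k$, then $\omega\in V_k$, and hence $|F_0(\omega)|\le U(\omega)$. The same conclusion holds when $|F_0(\omega)|\le U_0$. Consequently,
$$\|(|F_0|-U)_+\|_2^2\le\sum_{k\ge1}U_k^2\operatorname{vol}(Z_k)\le CM^{-2}.$$
We choose $M$ so that this is at most $1/100$. By Lem. 3(i), $\|(|\hat x|-U)_+\|_2\le1/5$, which proves part (iii). ∎

## V. Application to Partial DFT Matrices

### A. A Uniform Lower Bound for Random Frequencies

We now apply Lem. 4 a second time, with the signal itself as the target. The envelope restricts the sample points at which a correction of a given size can occur, and this makes their positions cheap to record.

**Theorem 3.** *Let $G$ be a finite abelian group of order $n\ge2$ with $\nu$ subgroups, let $s\ge2$, and let $0<\delta<1$. Let $\omega_1,\dots,\omega_m$ be independent and uniform in $\widehat G$, where*
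$$m\ge Cs\big(\log(n\nu)+\log^2s+\log(1/\delta)\big).$$
*Then, with probability at least $1-\delta$,*
$$\frac1m\sum_{i=1}^m|\hat x(\omega_i)|^2\ge\frac14\|x\|_2^2\qquad\text{for all }x\in\mathbb C^G\text{ with }\|x\|_1\le\sqrt s\,\|x\|_2. \tag{8}$$

*Proof.* By scaling, it suffices to consider $x\in\Sigma_s$. Fix an envelope $U$ for each such $x$, and set $\phi_x:=\min\{|\hat x|,U\}^2$. Put $u:=\log(16/\delta)$ and $u_k:=u+J-k$. We will use the elementary bounds
$$\sum_ke^{-u_k}\le2e^{-u},\qquad\sum_k4^ku_k\le Csu,\qquad\sum_{\ell\ge0}2^\ell e^{-2\ell}\le2.$$

*Step 1: Symmetrization.* Draw further independent uniform frequencies $\omega_{m+1},\dots,\omega_{2m}$ and independent random signs $\epsilon_1,\dots,\epsilon_m$. The function $\phi_x$ has mean at least $16/25$. It has second moment at most $s$, because $\phi_x\le|\hat x|^2\le s$. For each fixed $x$, Chebyshev's inequality therefore gives $\sum_{i\le m}\phi_x(\omega_{m+i})\ge m/2$ with probability at least $1/2$.

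We apply this, conditionally on the first $m$ frequencies, to a vector violating (8). Exchanging $\omega_i$ and $\omega_{m+i}$ at random then yields
$$\Pr\big((8)\text{ fails}\big)\le2\Pr\Big(\sup_{x\in\Sigma_s}\sum_{i=1}^m\epsilon_i\big(\phi_x(\omega_{m+i})-\phi_x(\omega_i)\big)>\frac m4\Big). \tag{9}$$

*Step 2: The size of the envelope on the sample.* For a fixed set $V$, the number $N_V$ of indices $i\le2m$ with $\omega_i\in V$ satisfies $\mathbb Ee^{N_V}\le e^{4m\operatorname{vol}(V)}$. By a union bound, with probability at least $1-4e^{-u}$, every tuple in every $\mathcal V_{k,\ell}$ satisfies
$$N_{V_k}\le4m\operatorname{vol}(V_k)+2\ell+u_k.$$
Fix frequencies for which this holds, so that only the signs remain random.

For $x\in\Sigma_s$, partition $\{1,\dots,2m\}$ into the sets $I_k:=\{i:U(\omega_i)=U_k\}$. Note that $I_k,\dots,I_J$ are determined by $(V_k,\dots,V_J)$. By Thm. 2 and the assumption on $m$,
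$$\sum_k4^k|I_k|\le C\big(m+s\kappa+su\big)\le Cm. \tag{10}$$

*Step 3: Predicting the sample values.* Let $\gamma\in(0,1)$ be a small constant. Run the rule of Lem. 4 with target $x$, visiting $I_J,\dots,I_0$ in turn and each set in increasing order. At $i\in I_k$, let $p_i$ be the value at $\omega_i$ of the Fourier transform of the current estimate. If $|p_i-\hat x(\omega_i)|>\gamma2^k$, make a valid correction $(\overline{\omega_i},\gamma2^k,\zeta)$. The numbers $t_k$ of corrections in this run satisfy
$$\sum_k4^kt_k\le8\gamma^{-2}s\log(4n). \tag{11}$$

For $i\in I_k$, set $\psi_i:=\min\{|p_i|,U_k\}^2$. This differs from $\phi_x(\omega_i)$ by at most $2\gamma2^kU_k$ if no correction is made at $i$, and by at most $U_k^2$ otherwise. Hence (10) and (11) give
$$\sum_{i\le2m}|\psi_i-\phi_x(\omega_i)|\le C\gamma m+C\gamma^{-2}s\kappa. \tag{12}$$

*Step 4: A union bound at each level.* A *record of level $k$* consists of an integer $\ell$, a tuple in $\mathcal V_{k,\ell}$, and a label for each index in $I_k\cup\dots\cup I_J$. A label is either "no correction" or one of the four values of $\zeta$. The record determines $\psi_i$ for all $i\in I_k$. Writing $t_j$ for the number of corrections that it marks in $I_j$, we define its cost by
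$$b:=2\ell+\sum_{j\ge k}\big(\gamma^2|I_j|+t_j\log(4/\gamma^2)\big).$$
The sum of $(\gamma^2/4)^{t_j}$ over all labelings of $I_j$ is $(1+\gamma^2)^{|I_j|}\le e^{\gamma^2|I_j|}$. Therefore, the sum of $e^{-b}$ over all records of level $k$ is at most $2$.

For such a record, let $\psi^k$ equal $\psi$ on $I_k$ and zero elsewhere, and define
$$T_k:=\sum_{i\le m}\epsilon_i(\psi^k_{m+i}-\psi^k_i).$$
The squares of the coefficients sum to at most $U_k^4|I_k|$, so $\mathbb E\exp(\gamma T_k/U_k^2)\le\exp(\gamma^2|I_k|/2)$. By Markov's inequality and a union bound, with probability at least $1-4e^{-u}$, all records of all levels satisfy
$$T_k\le U_k^2\Big(\frac{\gamma|I_k|}2+\frac{b+u_k}{\gamma}\Big). \tag{13}$$

*Step 5: Summation over the levels.* Assume (13), and let $b_k$ be the cost of the record of level $k$ produced by a given $x\in\Sigma_s$. By Thm. 2(i), (10) and (11),
$$\sum_k4^kb_k\le C\gamma^2m+C_\gamma s\kappa,$$
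where $C_\gamma$ depends only on $\gamma$. Summing (13) over $k$ and adding (12), we find that the supremum in (9) is at most
$$C\gamma m+C_\gamma s(\kappa+u).$$
Choose $\gamma$ so that the first term is at most $m/8$. The second term is at most $m/8$ when the constant in the theorem is large enough. By (9), the failure probability is at most $2\cdot8e^{-u}=\delta$. ∎

### B. Uniform Recovery and the MRSL

Specializing to $G=\mathbb Z_n$ gives the announced guarantee for the DFT.

**Corollary 1.** *Let $n\ge2$ and $1\le s\le n$ be integers, and let $0<\delta<1$. Let $\Omega$ consist of*
$$m\ge Cs\big(\log n+\log^2s+\log(1/\delta)\big)$$
*independent uniform frequencies of $\mathbb Z_n$. With probability at least $1-\delta$, the following statements hold.*

*(i) Every $s$-sparse $\bar x\in\mathbb C^n$ is the unique solution to (1). In particular, the MASC of $\mathcal F_\Omega$ contains all sets of size at most $s$.*

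*(ii) For all $\bar x\in\mathbb C^n$, $\rho\ge0$ and $y$ with $\|y-\mathcal F_\Omega\bar x\|_2\le\rho$, every minimizer $x^\star$ of $\|x\|_1$ subject to $\|y-\mathcal F_\Omega x\|_2\le\rho$ satisfies*
$$\|x^\star-\bar x\|_2\le\frac1{\sqrt s}\min_{|S|\le s}\|\bar x_{S^c}\|_1+\frac{8\rho}{\sqrt m}.$$

*Proof.* Apply Thm. 3 with $16s$ in place of $s$, and recall that $\nu\le n$. Every $\eta\in\mathbb C^n$ either has $\|\eta\|_1>4\sqrt s\|\eta\|_2$ or is covered by (8). In both cases,
$$\|\eta\|_2\le\frac{\|\eta\|_1}{4\sqrt s}+\frac2{\sqrt m}\|\mathcal F_\Omega\eta\|_2. \tag{14}$$
Since $\|\eta_S\|_1\le\sqrt s\|\eta\|_2$ for $|S|\le s$, this implies the NUP and proves part (i).

For part (ii), put $\eta:=x^\star-\bar x$, so that $\|\mathcal F_\Omega\eta\|_2\le2\rho$. The inequality $\|x^\star\|_1\le\|\bar x\|_1$ gives $\|\eta\|_1\le2\|\eta_S\|_1+2\|\bar x_{S^c}\|_1$. Combining this with (14), we obtain
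$$\|\eta\|_1\le4\|\bar x_{S^c}\|_1+16\rho\sqrt{s/m}.$$
Substituting back into (14) completes the proof. ∎

**Corollary 2.** *Suppose that $C\log n\le m\le e^{\sqrt{\log n}}$, and let $\Omega$ consist of $m$ independent uniform frequencies of $\mathbb Z_n$. With probability at least $1-1/n$,*
$$c\,\frac m{\log n}\ \le\ s_{\max}(\mathcal F_\Omega)\ \le\ \max_{\Phi\in\mathbb C^{m\times n}}s_{\max}(\Phi)\ \le\ C\,\frac m{\log n}.$$

*Proof.* For $s\le m$ we have $\log^2s\le\log n$, so the first inequality follows from Cor. 1 with $\delta=1/n$.

For the last inequality, regard $\Phi$ as a real matrix with $2m$ rows. We may assume that $t:=\lfloor s_{\max}(\Phi)/2\rfloor\ge1$. Exact recovery forces $t\le m$. The assumed range of $m$ forces $n$ to be large, so $4t\le\sqrt n$. Now (F1) gives $2m\ge ct\log n$. ∎

**Remark 1.** Every subgroup of a product of $d$ cyclic groups is generated by $d$ elements, so $\nu\le n^d$. Hence both corollaries also hold for the $d$-dimensional DFT, with constants depending only on $d$. On the other hand, the lower bound of [8] for $\mathbb Z_2^d$ shows that the term $\log\nu$ cannot simply be deleted from Thm. 3.

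**Remark 2.** The term $\log^2s$ enters only in the proof of Thm. 2(i). One factor comes from the size of the containers, and the other from the cost of naming a frequency in a net. For $s=n^\alpha$ with fixed $0<\alpha<1$, our bound is $O(s\log^2n)$, which is one logarithmic factor above the lower bound (F1).

## VI. Conclusion

We showed that $O(s(\log n+\log^2s))$ random Fourier samples allow $\ell_1$-minimization to recover all $s$-sparse signals of any length $n$. This determines the MRSL of a random partial DFT matrix up to a constant factor for $C\log n\le m\le e^{\sqrt{\log n}}$. In this range, no dictionary of the same size does better by more than a constant factor. The additive structure of the group enters the bound only through its number of subgroups, which is what separates the DFT from the Walsh transform.

We leave two questions open. The first is whether the term $s\log^2s$ can be removed. The second is whether the same number of samples also gives the upper half of the restricted isometry property.
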